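# Local complexity in non-convex scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The scenario theory bounds the risk of a data-driven decision through its complexity. In non-degenerate problems, the complexity is found by leaving out one scenario at a time. In degenerate problems, which are common without convexity, the theory requires a sub-sample that withstands the deletion of all other scenarios at once. We ask what can be certified by deleting at most $j$ scenarios at a time. For consistent decision maps and $N$ i.i.d. scenarios, we show that the certificate of Garatti and Campi holds for the resulting *local complexity*, provided that its defining equation is truncated to degree $j$ in the risk. Local complexity never exceeds the usual complexity and can be far smaller. For robust programs and fixed $k$ and $j$, the worst-case probability of a local complexity at most $k$ and a risk above $\epsilon$ is asymptotic to $(k+1)\cdots(k+j)/(N\epsilon)^j$ as $\epsilon\to0$ and $N\epsilon\to\infty$. We also show that a prescribed bound $k\ge1$ on the linear programming relaxation of the complexity certifies a risk of order $k\ln(1/\beta)/N$ with confidence $1-\beta$. This order is optimal for $\beta\le1/2$ and $N\ge k\ln(1/\beta)$.

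**Keywords** Scenario approach · Non-convex optimization · Degeneracy · Support constraints · Sample compression

**Mathematics Subject Classification** 90C15 · 90C26 · 68Q32 · 05D05

## 1 Introduction

A natural way to judge a decision made from data is to remove a few observations and see whether it changes. The scenario approach turns this practice into a theorem for non-degenerate problems. Its extension to non-convex problems keeps the guarantee but calls for a much more severe test. This paper studies how severe the test has to be.

### 1.1 Scenario decisions

We adopt the framework of Garatti and Campi [1]. The scenarios $\delta_1,\delta_2,\ldots$ are i.i.d. with an unknown law $\mathbb P$. Each $\delta$ specifies a set $\mathcal Z_\delta$ of *appropriate* decisions, and the *risk* of a decision $z$ is $V(z)=\mathbb P\{\delta:z\notin\mathcal Z_\delta\}$. All events considered below are assumed measurable.

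A decision map assigns a decision to every finite list of scenarios, regardless of their order. We write $z_I$ for the decision obtained from $(\delta_i)_{i\in I}$, and $z_N^*=z_{[N]}$, where $[N]=\{1,\ldots,N\}$. The map is *consistent* [1, Property 1] if, for all $I\subseteq J$,

$$z_I=z_J\iff z_I\in\mathcal Z_{\delta_i}\ \text{ for every } i\in J\setminus I.\tag{1}$$

The main instance is the *robust program*

$$\min_{x\in\mathcal X}\ c(x)\quad\text{subject to: } x\in\bigcap_{i\in I}\mathcal X_{\delta_i}.\tag{2}$$

Here the sets are arbitrary, ties are broken by a fixed total order, and a solution $x_I$ is assumed to exist for every list. Optimization with relaxed constraints and CVaR optimization can also be cast as consistent maps [1, Sect. 4].

### 1.2 The result of [1] and what it requires

The *complexity* $s_N^*$ is the least size of a set $A\subseteq[N]$ with $z_A=z_N^*$. Given $\beta\in(0,1)$ and $k<N$, let $\epsilon(k)$ be the solution $v\in(0,1)$ of

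$$\Phi_k(v):=\frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-v)^{-(N-m)}=\frac1\beta,\tag{3}$$

and put $\epsilon(N)=1$. Theorem 4 in [1] states that every consistent map satisfies

$$\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\beta.\tag{4}$$

The earlier theory [2, 3] counted the *support constraints*, that is, the scenarios whose individual removal changes the decision. It assumed *non-degeneracy*, which means that these scenarios alone reproduce the decision. In dropping this assumption, [1] moves from single deletions to a deletion of $N-s_N^*$ scenarios at once.

### 1.3 The role of degeneracy

Some change of this kind is unavoidable. Consider $R$ designs of increasing cost, followed by one that is always feasible. Each scenario rules out each of the $R$ designs independently with probability $1/2$. Let $R\to\infty$, so that the solution has risk $1/2$ with probability tending to one.

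Scenario $i$ is a support constraint exactly when a design ruled out by $i$ alone precedes the first feasible design. The $N+1$ violation patterns $\emptyset,\{1\},\ldots,\{N\}$ make their first appearances in uniformly random order. Hence, in the limit, the number of support constraints is uniform on $\{0,\ldots,N\}$, and it cannot replace $s_N^*$ in (4).

Still, a small count is unlikely in this example, so single deletions carry some information. This suggests the question: *what can be certified about the risk by leaving out at most $j$ scenarios at a time?*

### 1.4 The contribution of this paper

Section 2 defines a local complexity $s_{N,j}$, which counts the support constraints for $j=1$ and equals $s_N^*$ for $j\ge N$. We prove that (4) holds for $s_{N,j}$, for every consistent map, once $\Phi_k$ is replaced by its Taylor polynomial of degree $j$. Section 3 shows that the resulting polynomial tail is unavoidable and finds its leading constant for robust programs. Section 4 treats the linear programming relaxation $f_N$ of the complexity.

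All these statistics coincide under non-degeneracy. Without it, they certify different things. For robust programs and a threshold $k$ fixed in advance, the following levels $\epsilon$ ensure that the probability of making the observation while $V>\epsilon$ is at most $\beta$.

| Observation | Certified value of $N\epsilon$ | Optimality |
|---|---|---|
| $s_{N,1}\le k$ | $(k+1)/\beta$ | asymptotically exact as $N\to\infty$, then $\beta\to0$ |
| $s_{N,j}\le k$ | $[(k+1)\cdots(k+j)/\beta]^{1/j}$ | as above |
| $f_N\le k$, with $k\ge1$ | $4k\ln(2/\beta)$ | up to a constant, for $\beta\le\frac12$ and $N\ge k\ln\frac1\beta$ |
| $s_N^*\le k$ | of order $k+\ln(1/\beta)$ | known exactly [5] |

The proofs are in Sect. 5.

## 2 A theory of scenario decision-making at finite depth

**Definition 1** (critical set, core and local complexity) A set $D\subseteq T$ is *critical* for the index set $T$ if $z_{T\setminus D}\ne z_T$. For an integer $j\ge1$, a *$j$-core* of $T$ is a subset of $T$ that meets every critical set of size at most $j$. The *local complexity at depth $j$*, written $s_{N,j}$, is the least size of a $j$-core of $[N]$.

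Thus, deleting up to $j$ scenarios outside a $j$-core leaves the decision unchanged. The core alone need not reproduce the decision.

By (1), supersets of critical sets are critical. A set $A$ therefore meets all critical sets of $[N]$ exactly when $z_A=z_N^*$, which gives

$$s_{N,1}\le s_{N,2}\le\cdots\le s_{N,N}=s_{N,N+1}=\cdots=s_N^*.$$

Denote the Taylor polynomial of degree $j$ of $(1-v)^{-h}$ by

$$G_{h,j}(v)=\sum_{l=0}^j\binom{h+l-1}{l}v^l,\qquad G_{0,j}=1.$$

**Theorem 1** (finite depth) *Assume that the decision map is consistent. For any $\mathbb P$, any $j\ge1$ and any $m\in\{0,\ldots,N\}$,*

$$\mathbb E\left[\frac{\binom{m}{s_{N,j}}}{\binom{N}{s_{N,j}}}\;G_{N-m,j}\big(V(z_N^*)\big)\right]\le1.\tag{5}$$

*Proof* See Sect. 5.1.

As shown in Sect. 5.2, the Taylor polynomial of degree $j$ of $\Phi_k$ is

$$\Phi_{k,j}(v)=\frac1{N\binom Nk}\sum_{l=0}^j\binom{N+l}{k+1+l}v^l.\tag{6}$$

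Let $\epsilon_j(k)$ be the solution in $(0,1)$ of $\Phi_{k,j}(v)=1/\beta$, and set $\epsilon_j(k)=1$ if there is none.

**Theorem 2** (finite depth – choice of the risk function) *Assume that the decision map is consistent, and fix $j\ge1$ and $\beta\in(0,1)$. For any $\mathbb P$,*

$$\mathbb P^N\{V(z_N^*)>\epsilon_j(s_{N,j})\}\le\beta.\tag{7}$$

*Moreover, with $\epsilon(k)$ as in (3), put*

$$J(k)=\frac{2(N\epsilon(k)-k+1)}{1-\epsilon(k)}\quad(k<N),\qquad J(N)=0.$$

*Then*

$$\mathbb P^N\{V(z_N^*)>\epsilon(s_{N,j})\ \text{ and }\ J(s_{N,j})\le j\}\le2\beta.\tag{8}$$

*Whenever $\epsilon(k)\le1/2$, one has $J(k)\le C(\sqrt{k\Lambda}+\Lambda)$, where $\Lambda=\ln((k+2)/\beta)$ and $C$ is an absolute constant.*

*Proof* See Sect. 5.2.

### 2.1 On the use of Theorems 1 and 2

The depth is chosen before seeing the data. The function $\epsilon_j(k)$ is nondecreasing in $k$, so the size of any $j$-core may be used in (7). One core is the union of a maximal disjoint family of critical sets of size at most $j$. It has at most $j\,s_{N,j}$ elements and can be found with $O(N^j)$ evaluations of the map.

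As $j\to\infty$, $\epsilon_j(k)$ decreases to $\epsilon(k)$, so (7) contains (4). Statement (8) says that one can stop much earlier. At the price of doubling $\beta$, the original risk level is available once the depth reaches about twice the margin $N\epsilon(k)-k$, when $\epsilon(k)$ is small. For levels up to $1/2$, the required depth is bounded independently of $N$.

### 2.2 A comparison with earlier results

The bounds of [1, 4, 6], like the compression bounds of [7–9], rely on a sub-sample that reproduces the decision. The sharpest result of this type for (2) is due to Calafiore [5, Theorem 1], who determines the worst-case failure probability of every nondecreasing risk function of $s_N^*$. In particular, for $k<N$,

$$\sup\ \mathbb P^N\{s_N^*\le k,\ V(x_N^*)>\epsilon\}=F(k),\qquad F(k):=\sum_{i\le k}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{9}$$

Further progress thus needs a different statistic. It is noted in [5] that the argument there does not extend to the number of support constraints. What is known for this number without non-degeneracy is the identity $\mathbb EV(z_N^*)=\mathbb Es_{N+1,1}/(N+1)$. This is the sampling lemma of Gärtner and Welzl [10], of which [5, Eq. (8)] is a weighted form. We are not aware of earlier certificates based on the observed value of $s_{N,j}$ or $f_N$ in degenerate problems.

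Our proof of Theorem 1 combines the double counting of [10] with random sub-sampling, in the spirit of [6, 7]. The statistics themselves have counterparts for Boolean functions: sensitivity, block sensitivity and certificate complexity [11], with their bounded-block [12] and fractional [13] variants.

## 3 Non-convex robust programs

In (2), a set $D$ is critical exactly when some point preferred to $x_N^*$ violates only constraints in $D$. Hence a $j$-core must exclude only those preferred points that violate *at most $j$* sampled constraints. In contrast, $s_N^*$ pays for excluding all preferred points, however infeasible they are.

For $0\le k<N$ and $\epsilon\in(0,1)$, let

$$\gamma_{N,j}(k,\epsilon)=\sup\ \mathbb P^N\{s_{N,j}\le k,\ V(x_N^*)>\epsilon\},$$

where the supremum is over all programs (2) and all $\mathbb P$.

**Theorem 3** (robust optimization) *For every $j\ge1$, with $F$ as in (9),*

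$$\frac{F(k)}{F(k+j)}\ \le\ \gamma_{N,j}(k,\epsilon)\ \le\ \frac{\binom{k+j}{j}}{G_{N,j}(\epsilon)}\ \le\ \frac{(k+1)\cdots(k+j)}{(N\epsilon)^j}.\tag{10}$$

*For fixed $k$ and $j$, the ratio of the two outer terms tends to one as $\epsilon\to0$ and $N\epsilon\to\infty$. For fixed $j$ and $t>0$,*

$$\lim_{N\to\infty}\gamma_{N,j}(0,t/N)=\Big(1+t+\cdots+\frac{t^j}{j!}\Big)^{-1}.\tag{11}$$

*Proof* See Sect. 5.3.

For $j=1$, the upper bound is $(k+1)/(1+N\epsilon)$. Support constraints therefore do certify the risk of degenerate programs, but confidence costs a factor $1/\beta$ instead of an additive term $\ln(1/\beta)$. Each further unit of depth adds one power to the tail. In (11), it adds one term of the series for $e^t$.

For $j\ge N$, the lower bound in (10) is the exact value (9). We do not determine $\gamma_{N,j}$ exactly for general finite parameters.

**Remark 1** (the depth needed in Theorem 2) Let $\epsilon=\epsilon(k)$ and $t=N\epsilon\ge k+1$, and suppose that $\gamma_{N,j}(k,\epsilon)\le2\beta$. A median of a binomial law with mean $t$ is at least $\lfloor t\rfloor$ [14], so $F(k)\le1/2$. Identity (16) below then gives $F(k)\ge\beta/(2t)$, and (10) forces $F(k+j)\ge1/(4t)$. By the Chernoff bound (17),

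$$j\ \ge\ t-k-\sqrt{2t\ln(4t)}.$$

Thus $J(k)$ has the optimal order whenever, in addition, $\epsilon(k)\le1/2$ and $t-k\ge2\sqrt{2t\ln(4t)}$.

### 3.1 An example

Let $u$ range over the unit sphere of $\mathbb R^d$ together with the origin, and let $y\in[0,1]$. Consider

$$\min_{u,y}\ y-2\|u\|\quad\text{subject to: } a_i^{\mathsf T}u\le0,\quad y\ge b_i,\quad i=1,\ldots,N,$$

with lexicographic tie-breaking. The $a_i$ are uniform on the sphere, the $b_i$ are uniform on $[0,1]$, and all are independent. Take $N=1000$, $d=200$, $j=20$ and $\beta=10^{-6}$.

By Wendel's theorem [15], $n$ uniform points lie in a common hemisphere with probability $\Pr\{\mathrm{Bin}(n-1,1/2)\le d-1\}$. By Hoeffding's inequality, the probability that some 980 of the $a_i$ do so is at most

$$\binom{1000}{20}e^{-2(290.5)^2/979}<e^{-70}.$$

Outside this event, the solution is $(0,\max_ib_i)$ and the index of the largest $b_i$ is a 20-core. The last term of (6) gives $\Phi_{1,20}(v)\ge(1000v)^{20}/22!$, so Theorem 2 certifies a risk of at most $2.3\%$.

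On the same samples $s_N^*\ge201$, because any $d$ vectors lie in a closed hemisphere. By (9), no distribution-free nondecreasing function of $s_N^*$ can certify even $20\%$ at this confidence.

## 4 Fractional complexity

The complexity $s_N^*$ is the value of a covering problem, which is an instance of set cover when $\mathcal X$ is finite [5, Example 2]. Local complexity relaxes this problem by dropping the large critical sets. One may instead keep them all and drop integrality.

**Definition 2** (fractional complexity and packing number) The *fractional complexity* is

$$f_N=\min\Big\{\sum_{i=1}^Nw_i:\ w\ge0,\ \sum_{i\in D}w_i\ge1\ \text{ for every critical } D\subseteq[N]\Big\}.$$

The *packing number* $\nu_N$ is the largest number of pairwise disjoint critical sets.

Clearly $s_{N,1}\le\nu_N\le f_N\le s_N^*$. Both parts of the next theorem therefore apply to both statistics.

**Theorem 4** (fractional complexity) *Let $k\ge1$ be an integer.*

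*(a) For every consistent map, every $\mathbb P$ and every $\beta\in(0,1)$,*

$$\mathbb P^N\{\nu_N\le k,\ V(z_N^*)>4k\ln(2/\beta)/N\}\le\beta.$$

*(b) There is an absolute constant $c>0$ such that, whenever $0<\beta\le1/2$ and $N\ge k\ln(1/\beta)$, some program (2) and some $\mathbb P$ satisfy*

$$\mathbb P^N\{f_N\le k,\ V(x_N^*)>c\,k\ln(1/\beta)/N\}\ge\beta.$$

*Proof* See Sect. 5.4.

The relaxation can thus be used without rounding, and its price is that the sum $k+\ln(1/\beta)$ becomes a product. Part (a) is the block argument of Bousquet et al. [7], which turns out to need only $\nu_N$. The substance of the theorem is part (b).

## 5 Proofs

### 5.1 Proof of Theorem 1

For integers $h,j\ge0$ and $v\in[0,1)$,

$$(1-v)^hG_{h,j}(v)=\Pr\{\mathrm{Bin}(h+j,v)\le j\}.\tag{12}$$

Indeed, both sides are the probability that at most $j$ successes precede the $h$-th failure in Bernoulli trials with parameter $v$. Define

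$$\rho_h(l)=\binom{h+j}{h}\Big/\binom{h+j-l}{h},\qquad l=0,\ldots,j.$$

Since $\binom jl\rho_h(l)=\binom{h+j}{l}$, identity (12) gives

$$\mathbb E\,\rho_h(\mathrm{Bin}(j,v))=\sum_{l=0}^j\binom{h+j}{l}v^l(1-v)^{j-l}=G_{h,j}(v).\tag{13}$$

This extends to $v=1$ by continuity.

Now put $h=N-m$ and draw $N+j$ scenarios. For $T\subseteq[N+j]$ with $|T|=N$, let

$$W(T)=\{i\in[N+j]\setminus T:\ z_T\notin\mathcal Z_{\delta_i}\}.$$

*Claim: if two such sets $T,T'$ have a common $j$-core $A$, then $W(T)=W(T')$.*

The set $T\setminus T'$ has at most $j$ elements and misses $A$, so it is not critical for $T$. Hence $z_T=z_{T\cap T'}$, and symmetrically $z_{T'}=z_{T\cap T'}$. By (1), this common decision is appropriate for all scenarios in $T\setminus T'$ and in $T'\setminus T$. Both $W(T)$ and $W(T')$ therefore consist of the indices outside $T\cup T'$ for which it is inappropriate. This proves the claim.

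Independently of the scenarios, choose uniformly a pair $A\subseteq T\subseteq[N+j]$ with $|A|=m$ and $|T|=N$. Put

$$X=\mathbf 1\{A\text{ is a }j\text{-core of }T\}\ \rho_h(|W(T)|).$$

We evaluate $\mathbb EX$ in two ways.

First condition on the scenarios and on $A$. There are $\binom{h+j}{h}$ equally likely choices of $T$. By the claim, those with $X\ne0$ share one set $W$. Each is obtained by adding to $A$ some $h$ indices outside $A\cup W$, so there are at most $\binom{h+j-|W|}{h}$ of them. It follows that $\mathbb EX\le1$.

Next condition on $T$ and on $(\delta_i)_{i\in T}$, and let $k$ be the least size of a $j$-core of $T$. Supersets of cores are cores, so $A$ is a core with probability at least

$$\binom{N-k}{m-k}\Big/\binom Nm=\binom mk\Big/\binom Nk.$$

Independently of $A$, the variable $|W(T)|$ has law $\mathrm{Bin}(j,V(z_T))$. By (13), $\mathbb EX$ is at least the left-hand side of (5). □

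### 5.2 Proof of Theorem 2

The convolution identity

$$\sum_{m=k}^{N-1}\binom mk\binom{N-m+l-1}{l}=\binom{N+l}{k+1+l}$$

shows that

$$\Phi_{k,j}(v)=\frac1N\sum_{m=0}^{N-1}\frac{\binom mk}{\binom Nk}G_{N-m,j}(v).\tag{14}$$

So $\Phi_{k,j}$ is the Taylor polynomial of $\Phi_k$, and it is nonincreasing in $k$. For $k<N$ it is strictly increasing in $v$, with $\Phi_{k,j}(0)\le1$. Averaging (5) over $m=0,\ldots,N-1$ gives

$$\mathbb E\,\Phi_{s_{N,j},\,j}(V(z_N^*))\le1,\tag{15}$$

and Markov's inequality yields (7).

To prove (8), fix $k<N$, put $v=\epsilon(k)$, and let

$$p_l=\frac{\beta}{N\binom Nk}\binom{N+l}{k+1+l}v^l,\qquad l\ge0.$$

By (3), this is a probability distribution. Its mean $\mu$ is finite because $v<1$. Summing the relation $(k+2+l)p_{l+1}=(N+1+l)v\,p_l$ over $l\ge0$ gives

$$(1-v)\mu=(N+1)v-(k+1)+(k+1)p_0\le Nv-k+1,$$

where we used $(k+1)p_0=\beta(N-k)/N\le1$. Thus $\mu\le J(k)/2$. If $J(k)\le j$, Markov's inequality gives $\sum_{l\le j}p_l\ge1/2$, that is, $\Phi_{k,j}(\epsilon(k))\ge1/(2\beta)$. Now (8) follows from (15).

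It remains to estimate $J(k)$. Let $Y\sim\mathrm{Bin}(N,v)$ and $t=Nv$. Reindexing the series gives

$$\sum_{l\ge0}\binom{N+l}{k+1+l}v^{k+1+l}=(1-v)^{-(N-k)}-G_{N-k,k}(v).$$

Together with (12), this yields

$$\frac1\beta=\Phi_k(v)=\frac{\Pr\{Y>k\}}{t\,\Pr\{Y=k\}}.\tag{16}$$

In particular, $1/\Pr\{Y\le k\}\le1+t/\beta$. Recall the Chernoff bound

$$\Pr\{Y\le x\}\le e^{-(t-x)^2/(2t)},\qquad 0\le x\le t.\tag{17}$$

If $t>k$, we obtain $(t-k)^2\le2t\ln(1+t/\beta)$. For $k<t\le2k$, this gives $t-k\le\sqrt{8k\Lambda}$. For $t>2k$, it gives $t\le8\ln(1+t)+8\ln(1/\beta)$, hence $t=O(\Lambda)$. Finally, $J(k)\le4(\max\{t-k,0\}+1)$ when $v\le1/2$, and $\Lambda\ge\ln2$. □

### 5.3 Proof of Theorem 3

*Upper bound.* We use the skew Bollobás theorem of Frankl [16] and Kalai [17]:

> Let $(A_a,W_a)$, $a=1,\ldots,r$, be pairs of sets with $|A_a|\le k$, $|W_a|\le j$ and $A_a\cap W_a=\emptyset$. If $W_a\cap A_b\ne\emptyset$ whenever $a<b$, then $r\le\binom{k+j}{j}$.

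Draw $N+j$ scenarios. Call an $N$-subset of $[N+j]$ *light* if it has a $j$-core of size at most $k$. List the distinct solutions of the light sets as $x_1,\ldots,x_r$, from most to least preferred. For each $a$, choose a light set $T_a$ with solution $x_a$ and a $j$-core $A_a$ of $T_a$ with $|A_a|\le k$. Let $W_a$ be the set of all constraints in $[N+j]$ violated by $x_a$. It is disjoint from $T_a$, so $|W_a|\le j$ and $A_a\cap W_a=\emptyset$.

If $a<b$, deleting $W_a\cap T_b$ from $T_b$ makes $x_a$ feasible and so changes the solution. This set is thus critical for $T_b$, and it must meet $A_b$. Hence $r\le\binom{k+j}{j}$.

Any $N$-subset $T$ with solution $x_a$ avoids $W_a$ and has $W(T)=W_a$. Such sets make up a fraction at most $1/\rho_N(|W_a|)$ of all $N$-subsets. For a uniformly random $T$, we conclude that

$$\mathbb E\big[\mathbf 1\{T\text{ is light}\}\,\rho_N(|W(T)|)\big]\le\binom{k+j}{j}.$$

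By (13), the left-hand side equals $\mathbb E[\mathbf 1\{s_{N,j}\le k\}\,G_{N,j}(V(x_N^*))]$. Markov's inequality and $G_{N,j}(\epsilon)\ge(N\epsilon)^j/j!$ give both upper bounds in (10).

*Two building blocks.* In the following constructions, a program includes its scenario law and may be infeasible. At the very end we append one most expensive decision that is always feasible. This affects neither the solution nor the critical sets of a feasible sample.

- In $\mathrm{Mem}(k)$, a scenario is a uniform point of $[0,1]$. A decision is a set $Q\subset[0,1]$ with $|Q|\le k$. Its cost is $|Q|$, and the constraint is $\delta\in Q$. Every decision has risk one.
- Given a program $\Pi$, a scenario of $\mathrm{Rep}(\Pi,\theta,R)$ consists of $R$ scenarios $\delta^{(r)}$ of $\Pi$ and $R$ Bernoulli($\theta$) bits $\xi_r$, all independent. We say that *copy $r$ sees* the scenario if $\xi_r=1$. A decision is a pair $(r,x)$, ranked first by $r$ and then by the cost of $x$. It satisfies the constraint if $\xi_r=0$ or if $x$ satisfies $\delta^{(r)}$.

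Thus $\mathrm{Rep}$ returns the solution of its first feasible copy, and it multiplies all risks by $\theta$. The costs can be taken to be bounded integers, and minimizers are unique. Selecting the first match in a random list is a familiar device in coding theory; see, e.g., [18].

*Lower bound.* Take $\mathrm{Rep}(\mathrm{Mem}(k),p,R)$ with $\epsilon<p<1$. The numbers $Y_r$ of scenarios seen by the copies are independent $\mathrm{Bin}(N,p)$ variables. Denote their distribution function by $F_p$. Almost surely, all the uniform points involved are distinct.

Suppose that the first copy with $Y_r\le k+j$ exists and has $Y_r\le k$. This copy supplies the solution, whose risk is $p$. The earlier copies remain infeasible after any $j$ deletions, so the scenarios seen by copy $r$ form a $j$-core. The event in question has probability

$$\frac{F_p(k)}{F_p(k+j)}\Big(1-\big(1-F_p(k+j)\big)^R\Big).$$

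Let $R\to\infty$ and then $p\downarrow\epsilon$.

*Limits.* The ratio of consecutive terms in the sum defining $F$ is $(N-i)\epsilon/((i+1)(1-\epsilon))$. For fixed $i$, it is asymptotic to $N\epsilon/(i+1)$ as $\epsilon\to0$ and $N\epsilon\to\infty$. Each of $F(k)$ and $F(k+j)$ is then asymptotic to its last term, which proves the first limit. For $k=0$ and $\epsilon=t/N$, both $F(j)/F(0)$ and $G_{N,j}(\epsilon)$ tend to $\sum_{l\le j}t^l/l!$, which proves (11). □

### 5.4 Proof of Theorem 4

*Proof of (a).* Put $\epsilon=4k\ln(2/\beta)/N$. We may assume $\epsilon<1$, so that $N>2k$. Fix $2k$ disjoint blocks of indices, each of size $h=\lfloor N/(2k)\rfloor\ge N/(4k)$.

For a block $D$, consider the event that $z_{[N]\setminus D}$ has risk above $\epsilon$ and is appropriate for all scenarios in $D$. Its probability is at most $(1-\epsilon)^h\le\beta/2$. If $\nu_N\le k$ and $V(z_N^*)>\epsilon$, at least $k$ blocks are not critical, so by (1) at least $k$ of these $2k$ events occur. Markov's inequality concludes the proof. □

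*Proof of (b).* Put $\lambda=\ln(1/\beta)$ and $c=1/3080$. We first dispose of two easy ranges.

- If $k\le10$, take $\mathrm{Rep}(\mathrm{Mem}(0),p,1)$ with $p=\lambda/(2N)\le1/2$. With probability $(1-p)^N\ge e^{-2Np}=\beta$, we have $f_N=0$ and risk $p>ck\lambda/N$.
- If $\lambda<280$, take $\mathrm{Rep}(\mathrm{Mem}(k),p,1)$ with $p=k/(2N)<1$. With probability at least $1/2$, the copy sees at most $k$ scenarios. Then $f_N\le k$ and the risk is $p>ck\lambda/N$.

Otherwise, let $\kappa=\lfloor k/11\rfloor\ge k/22$, and let $L=2^q$ be the largest power of two not exceeding $\lambda/140$. Then $q\ge1$, $L\ge\lambda/280$ and $N\ge4\kappa L$. It suffices to construct a program with

$$\mathbb P^N\{f_N\le11\kappa,\ V(x_N^*)>2\kappa L/N\}\ge e^{-140L}.\tag{18}$$

We do so by iterating $\mathrm{Rep}$. The resulting hierarchy resembles Derrida's generalized random energy model [19].

Define the *deficit* of a program on a sample as the least number of deletions that makes it feasible. We shall use the following observation.

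**(O)** On a sample of size $a$, suppose that some copy in $\mathrm{Rep}$ is feasible with fractional complexity at most $w$ on the scenarios it sees, and that all earlier copies have deficit greater than the integer $l\ge0$. Then the fractional complexity of $\mathrm{Rep}$ is at most $w+a/(l+1)$.

Indeed, a critical set either has at least $l+1$ elements or contains a critical set of that copy. It is therefore enough to add $1/(l+1)$ to every weight.

**Step 1** [parameters]. For $i=0,\ldots,q$, put

$$n_i=\kappa2^i,\qquad r_i=q-i+3,\qquad\omega_i=2^{r_i^2},\qquad\Gamma_i=\omega_i/2,\qquad l_i=\lfloor L(2/3)^{q-i}\rfloor.$$

Let $K_0=1$ and $K_i=K_{i-1}r_i^2/(r_i^2-1)$. Then

$$\omega_i^{K_{i-1}}=\Gamma_i^{K_i},\qquad K_i\le\prod_{r\ge2}\frac{r^2}{r^2-1}=2.$$

Define $\Pi_0=\mathrm{Mem}(\kappa)$ and, for $i\ge1$, $\Pi_i=\mathrm{Rep}(\Pi_{i-1},\theta_i,R_i)$, where

$$\theta_i=\frac{\omega_i}{1+\omega_i},\qquad \pi_i=\Pr\{\mathrm{Bin}(n_i,\theta_i)=n_{i-1}\},\qquad R_i=\left\lceil\frac1{8\pi_i\,\omega_i^{2l_i}}\right\rceil.$$

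Since $\pi_i\le(4/\omega_i)^{n_{i-1}}\le1/8$, we have $4\pi_iR_i\le1$.

**Step 2** [deficits]. Let $g_i(a)$ be the deficit of $\Pi_i$ on a random sample of size $a$. We claim that, for all integers $a,y\ge0$,

$$\Pr\{g_i(a)\le y\}\le\Gamma_i^{-(a-n_i-K_iy)}.\tag{19}$$

Note first that (19) implies

$$\sum_{x\ge0}\omega^{x-n_i}\Pr\{g_i(x)\le y\}\le4\,\omega^{K_iy}\qquad\text{for }2\le\omega\le\Gamma_i/2.\tag{20}$$

To see this, bound the probability by one when $x\le n_i+K_iy$, and by (19) otherwise. The term of index $x$ is then at most $\omega^{K_iy}2^{-|x-n_i-K_iy|}$.

We prove (19) by induction. It holds for $i=0$, because $g_0(a)=\max\{a-\kappa,0\}$ almost surely. Let $i\ge1$. The claim is trivial for $a<n_i$, so assume $a\ge n_i=2n_{i-1}$. The largest entry in a row of Pascal's triangle at most doubles from one row to the next, so $\binom ax\le2^{a-n_i}\binom{n_i}{n_{i-1}}$. Hence

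$$\Pr\{\mathrm{Bin}(a,\theta_i)=x\}=\binom ax\frac{\omega_i^x}{(1+\omega_i)^a}\le\pi_i\,\Gamma_i^{-(a-n_i)}\,\omega_i^{x-n_{i-1}}.$$

Since $\omega_i\le\Gamma_{i-1}/2$, we can apply (20) at level $i-1$. It shows that a given copy in $\Pi_i$ has deficit at most $y$ with probability at most

$$4\pi_i\,\Gamma_i^{-(a-n_i)}\,\omega_i^{K_{i-1}y}.\tag{21}$$

The deficit of $\Pi_i$ is the least deficit among its copies. A union bound over the $R_i$ copies proves (19).

**Step 3** [small fractional complexity]. Put

$$w_i=\kappa+\sum_{h=1}^i\frac{n_h}{l_h+1}.$$

Say that $\Pi_i$ *succeeds* on a sample of size $n_i$ if it is feasible with fractional complexity at most $w_i$. Let $\psi_i$ be the probability of success, so that $\psi_0=1$.

On a sample of size $n_i$, consider the event that copy $r$ sees exactly $n_{i-1}$ scenarios and succeeds, while all other copies have deficit greater than $l_i$. These $R_i$ events are disjoint, and each implies success by (O). By independence and (21), each has probability at least

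$$\pi_i\psi_{i-1}\big(1-4(R_i-1)\pi_i\omega_i^{2l_i}\big)\ge\pi_i\psi_{i-1}/2.$$

Thus $\psi_i\ge\psi_{i-1}/(16\,\omega_i^{2l_i})$. Summing over the levels, we find

$$\log_2\frac1{\psi_q}\le4q+2L\sum_{d\ge0}(d+3)^2\Big(\frac23\Big)^d=4q+186L,\qquad w_q\le\kappa+\kappa\sum_{d\ge0}\Big(\frac34\Big)^d=5\kappa.\tag{22}$$

**Step 4** [passing to $N$ scenarios]. Put $n=n_q=\kappa L\ge2$. The final program is

$$\mathrm{Rep}\big(\mathrm{Rep}(\Pi_q,\,2/3,\,R),\ 4n/N,\ 1\big),$$

with $R$ to be chosen. Since $\prod_i\theta_i\ge1-\sum_i1/\omega_i>3/4$, all its decisions other than the appended one have risk greater than $2n/N$.

The inner program sees $a\sim\mathrm{Bin}(N,4n/N)$ scenarios. By Chebyshev's inequality, $2n\le a\le6n$ with probability at least $1-1/n\ge1/2$. Condition on such an $a$, and put

$$\omega=\frac{2(a-n)}{n}\in[2,10],\qquad\pi(x)=\Pr\{\mathrm{Bin}(a,2/3)=x\}.$$

The ratio $\pi(x+1)/\pi(x)=2(a-x)/(x+1)$ is at least $\omega$ for $x<n$ and at most $\omega$ for $n\le x\le a$. Hence $\pi(x)\le\pi(n)\omega^{x-n}$ for all $x$.

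Because $\Gamma_q=256$, (20) applies. A copy of $\Pi_q$ therefore has deficit at most $L$ with probability at most $4\pi(n)10^{2L}$. It sees exactly $n$ scenarios and succeeds with probability $\pi(n)\psi_q>0$.

Choose $R$ so large that, for every $a\in[2n,6n]$, some copy has deficit at most $L$ with probability at least $1/2$. The copies are i.i.d. given $a$. So, with probability at least $\psi_q/(8\cdot10^{2L})$, the first such copy exists, sees $n$ scenarios and succeeds. In that case (O) and (22), with weight zero on the unseen scenarios, give

$$f_N\le5\kappa+\frac{6n}{L+1}\le11\kappa.$$

Since $L\ge2$ and $q\le L/2$, the total probability is at least

$$\frac{\psi_q}{16\cdot10^{2L}}\ge2^{-4-7L-4q-186L}\ge2^{-197L}\ge e^{-140L}.$$

This proves (18). □
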